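\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}

\begin{document}

\title{A Short Derivation of the Condition Number Density of\\
Indefinite Rank $2$ Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Movassagh and Edelman found the densities of the eigenvalue ratio and of the
condition number of $A=W^{*}W\Sigma$, where $W$ is an $L\times2$ standard
Gaussian matrix and $\Sigma$ is diagonal with one positive and one negative
entry. We give a short proof of their formulas for all $L>1$ and $\beta>0$;
as in their work, the general case is defined by a triangular matrix of $\chi$
variables. The trace of $A$ expresses the square of one entry of this matrix
as a product of two factors. Taking the quotient of the factors as the
variable of integration leads directly to Euler's integral for $_{2}F_{1}$.
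The proof needs no eigenvectors and no cases, and it changes one variable at a
time.
\end{abstract}

\section*{Problem Statement}

Fix $\Sigma=\operatorname{diag}(x_{1},x_{2})$ with $x_{1}x_{2}<0$, and let $W$
be an $L\times2$ matrix, $L\ge2$, of independent real $(\beta=1)$, complex
$(\beta=2)$ or quaternionic $(\beta=4)$ standard normals. As recalled below,
the eigenvalues of $W^{*}W\Sigma$ are distributed as those of
\begin{equation}
A=R^{T}R\Sigma,\qquad
R=\begin{bmatrix}a&b\\0&c\end{bmatrix},\qquad
a\sim\chi_{\beta L},\quad b\sim\chi_{\beta},\quad c\sim\chi_{\beta(L-1)},
\label{eq:model}
\end{equation}
with $a,b,c$ independent. For arbitrary real $\beta>0$ and $L>1$, the
``ghost'' case, Eq.~(\ref{eq:model}) is the definition; the matrix
$R\Sigma R^{T}$ used in \cite{ME} is similar to $A$. Since $\det A<0$, the
eigenvalues are real and of opposite signs. Call $\lambda_{i}$ the one with
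the sign of $x_{i}$. How are the ratio and the condition number,
\[
t=-\frac{\lambda_{2}}{\lambda_{1}},\qquad
\sigma=\max\left(t,\frac{1}{t}\right),
\]
distributed?

The answer, Eqs.~(\ref{eq:rho}) and (\ref{eq:f}) below, is due to Movassagh
and Edelman \cite{ME}, whose derivation is the only earlier one we know for
general $\beta$. They make three changes of variables in three dimensions,
find the range of an eigenvector angle by a sign analysis, and integrate out
the scale. This leaves a trigonometric integral, whose value they state
without derivation. For $\beta=2$ one can also start from the joint eigenvalue
density of Forrester, Ipsen and Liu \cite[Theorem 1]{FIL}.

Our route is through the trace and the determinant, a device familiar from the
positive definite case \cite{Mauchly,ES}. The resulting factorization,
Eq.~(\ref{eq:factor}), is an indefinite $2\times2$ form of the classical
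formula for the border of an arrow matrix in terms of its eigenvalues, which
is applied to $\beta$-Wishart matrices in \cite[proof of Lemma 5]{DEKV}. What
we add is the choice of the quotient of the two factors as the second
coordinate. It ranges over $(0,1)$, it preserves the logarithmic area element
up to a constant, and it is exactly the variable in Euler's integral.

\section*{Distribution of the Ratio of the Eigenvalues}

For completeness, here is the standard reduction to Eq.~(\ref{eq:model}) when
$\beta=1,2,4$ (Bartlett's decomposition; see \cite{Muirhead,ME}). View the
columns $w_{1},w_{2}$ of $W$ as standard Gaussian vectors in $\beta L$ real
dimensions. Let $a=\|w_{1}\|$. The right scalar multiples of $w_{1}$ form a
real subspace of dimension $\beta$; let $b$ and $c$ be the lengths of the
components of $w_{2}$ along it and orthogonal to it. By rotational invariance,
$a,b,c$ are independent with the stated laws. Multiplying $w_{2}$ on the right
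by a unit scalar changes $W^{*}W\Sigma$ by a similarity, and lets us take
$w_{1}^{*}w_{2}=ab$. Then $W^{*}W=R^{T}R$.

From now on $\beta>0$ and $L>1$ are arbitrary. Put
\[
n=\frac{\beta(L-1)}{2},\qquad k=\sqrt{-\frac{x_{1}}{x_{2}}},\qquad
G=\Gamma\!\left(\tfrac{\beta L}{2}\right)\Gamma\!\left(\tfrac{\beta}{2}\right)\Gamma(n).
\]

\paragraph{Removing the scale.}
The ratio $t$ depends only on $y=b/a$ and $z=c/a$. The $\chi_{m}$ density is
$2^{1-m/2}x^{m-1}e^{-x^{2}/2}/\Gamma(m/2)$, so the law of $(y,z)$ on
$(0,\infty)^{2}$ is
\begin{equation}
\frac{2^{3-\beta L}}{G}\,y^{\beta}z^{2n}
\left(\int_{0}^{\infty}a^{2\beta L-1}e^{-a^{2}(1+y^{2}+z^{2})/2}\,da\right)
\frac{dy\,dz}{yz}
=\frac{4\Gamma(\beta L)}{G}\,
\frac{y^{\beta}z^{2n}}{(1+y^{2}+z^{2})^{\beta L}}\,\frac{dy\,dz}{yz}.
\label{eq:yz}
\end{equation}

\paragraph{The two factors.}
The matrix $A/(-x_{2}a^{2})$ has determinant $-k^{2}z^{2}$, and its positive
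eigenvalue comes from $\lambda_{1}$. Its eigenvalues are therefore
$kz/\sqrt{t}$ and $-kz\sqrt{t}$. Equating their sum to the trace
$k^{2}-y^{2}-z^{2}$ gives
\begin{equation}
y^{2}=pq,\qquad\text{where}\quad p=k-\frac{z}{\sqrt{t}},\quad q=k+z\sqrt{t}.
\label{eq:factor}
\end{equation}
In particular $p>0$. Define $v=p/q$.

For fixed $z$, as $t$ runs over $(z^{2}/k^{2},\infty)$, the value
$y=\sqrt{pq}$ increases from $0$ to $\infty$. For fixed $t$, as $z$ runs over
$(0,k\sqrt{t})$, the value $v$ decreases from $1$ to $0$. We may thus replace
first $y$ by $t$ and then $z$ by $v$, and $(t,v)$ ranges over
$(0,\infty)\times(0,1)$. With $h=z/(p\sqrt{t})+z\sqrt{t}/q>0$, logarithmic
differentiation of $\sqrt{pq}$ and of $p/q$ gives
\[
\frac{dy}{y}=\frac{h}{4}\,\frac{dt}{t}\quad(z\text{ fixed}),\qquad
\frac{dv}{v}=-h\,\frac{dz}{z}\quad(t\text{ fixed}).
\]
The factor $h$ cancels, and as positive measures
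\begin{equation}
\frac{dy\,dz}{yz}=\frac{dt\,dv}{4tv}.
\label{eq:area}
\end{equation}

\paragraph{Euler's integral.}
From $tp+q=k(1+t)$ and $p=vq$ we get $q=k(1+t)/(1+tv)$. Since $y=q\sqrt{v}$
and $z=(q-k)/\sqrt{t}$,
\begin{equation}
y=\frac{k(1+t)\sqrt{v}}{1+tv},\qquad
z=\frac{k(1-v)\sqrt{t}}{1+tv},\qquad
y^{2}+z^{2}=\frac{k^{2}(t+v)}{1+tv},
\label{eq:solve}
\end{equation}
the last because $(1+t)^{2}v+(1-v)^{2}t=(t+v)(1+tv)$. Insert
Eqs.~(\ref{eq:area}) and (\ref{eq:solve}) in Eq.~(\ref{eq:yz}). As
$\beta+2n=\beta L$, the powers of $1+tv$ cancel, and the joint density of
$(t,v)$ is
\begin{equation}
\frac{\Gamma(\beta L)}{G}\,k^{\beta L}(1+t)^{\beta}t^{n-1}\,
\frac{v^{\frac{\beta}{2}-1}(1-v)^{2n}}{\left[1+k^{2}t+(k^{2}+t)v\right]^{\beta L}}.
\label{eq:joint}
\end{equation}
The bracket equals $(1+k^{2}t)(1-r(t)v)$, where
\[
r(t)=-\frac{k^{2}+t}{1+k^{2}t}=\frac{tx_{2}-x_{1}}{tx_{1}-x_{2}}<0,
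\qquad\text{and we have}\qquad
\frac{k}{1+k^{2}t}=\frac{\sqrt{-x_{1}x_{2}}}{|tx_{1}-x_{2}|}.
\]
The integral over $v$ is now Euler's representation of the Gauss
hypergeometric function \cite[Theorem 2.2.1]{AAR},
\[
\int_{0}^{1}\frac{v^{\mu-1}(1-v)^{\nu-1}}{(1-rv)^{\alpha}}\,dv
=\frac{\Gamma(\mu)\Gamma(\nu)}{\Gamma(\mu+\nu)}\,{}_{2}F_{1}(\alpha,\mu;\mu+\nu;r)
\qquad(\mu,\nu>0,\ r<1),
\]
with $\alpha=\beta L$, $\mu=\beta/2$ and $\nu=2n+1$. We have proved that
\emph{for all $\beta>0$, $L>1$ and $x_{1}x_{2}<0$, the density of $t$ on
$(0,\infty)$ is}
\begin{equation}
\boxed{\;\rho(t;L,\beta)=C\,
\frac{(-x_{1}x_{2})^{\frac{\beta L}{2}}(1+t)^{\beta}t^{n-1}}{|tx_{1}-x_{2}|^{\beta L}}\;
{}_{2}F_{1}\!\left(\beta L,\frac{\beta}{2};\beta L-\frac{\beta}{2}+1;
\frac{tx_{2}-x_{1}}{tx_{1}-x_{2}}\right),\;}
\label{eq:rho}
\end{equation}
\emph{where $n=\beta(L-1)/2$ and}
\[
C=\frac{\Gamma(\beta L)\,\Gamma(2n+1)}
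{\Gamma\!\left(\frac{\beta L}{2}\right)\Gamma(n)\,
\Gamma\!\left(\beta L-\frac{\beta}{2}+1\right)}.
\]

\medskip
Comment: This is Eq.~(12) of \cite{ME}. There the factor
$|tx_{2}-x_{1}|^{\beta L}$ appears in both numerator and denominator, and
$\Gamma(\beta L)/\Gamma(\frac{\beta L}{2})$ is written, by the duplication
formula, as $2^{\beta L-1}\Gamma(\frac{\beta L+1}{2})/\sqrt{\pi}$. The formula
requires that $\lambda_{i}$ have the sign of $x_{i}$. With the opposite
labelling, which is the one printed in Eq.~(9) of \cite{ME}, $x_{1}$ and
$x_{2}$ must be exchanged in it. The condition number is the same under either
labelling.

\section*{Distribution of the Condition Number}

A value $\sigma>1$ arises from $t=\sigma$ and from $t=1/\sigma$, so the
density of $\sigma$ is $\rho(\sigma;L,\beta)+\sigma^{-2}\rho(1/\sigma;L,\beta)$.
In the second term use $r(1/\sigma)=1/r(\sigma)$ and, again by
$\beta+2n=\beta L$,
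\[
\sigma^{-2}\,\frac{(1+1/\sigma)^{\beta}\sigma^{1-n}}{|x_{1}/\sigma-x_{2}|^{\beta L}}
=\frac{(1+\sigma)^{\beta}\sigma^{n-1}}{|\sigma x_{2}-x_{1}|^{\beta L}}.
\]
Hence, \emph{for all $\beta>0$, $L>1$ and $x_{1}x_{2}<0$, the density of the
condition number on $[1,\infty)$ is}
\begin{equation}
\begin{split}
f(\sigma;L,\beta)={}&C\,(-x_{1}x_{2})^{\frac{\beta L}{2}}(1+\sigma)^{\beta}\sigma^{n-1}\\
&\times\left[
\frac{{}_{2}F_{1}\!\left(\beta L,\frac{\beta}{2};\beta L-\frac{\beta}{2}+1;r\right)}
{|\sigma x_{1}-x_{2}|^{\beta L}}
+\frac{{}_{2}F_{1}\!\left(\beta L,\frac{\beta}{2};\beta L-\frac{\beta}{2}+1;\frac{1}{r}\right)}
{|\sigma x_{2}-x_{1}|^{\beta L}}\right],
\end{split}
\label{eq:f}
\end{equation}
\emph{where $r=(\sigma x_{2}-x_{1})/(\sigma x_{1}-x_{2})$.} This is Eq.~(14)
of \cite{ME}, and the proof is complete. Setting $\beta=1,2,4$ gives the real,
complex and quaternionic densities.

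\section*{Special Cases}

When $x_{1}=-x_{2}$ no hypergeometric identity is needed. Here $k=1$, and the
bracket in Eq.~(\ref{eq:joint}) factors as $(1+t)(1+v)$. Thus $t$ and $v$ are
independent, and the density of $t$ is proportional to $t^{n-1}(1+t)^{-2n}$.
In other words, $t$ has Fisher's $F$ distribution with $\beta(L-1)$ degrees of
freedom in both numerator and denominator, and
\[
f(\sigma;L,\beta)=\frac{2\Gamma(2n)}{\Gamma(n)^{2}}\,
\frac{\sigma^{n-1}}{(1+\sigma)^{2n}}.
\]
For a real $2\times2$ matrix $W$ we have $n=\frac12$, and recover the density
$2/\bigl(\pi\sqrt{\sigma}(1+\sigma)\bigr)$ found in \cite{ME}.

When $\beta=2$, for any $x_{1}x_{2}<0$, the hypergeometric factor in
Eq.~(\ref{eq:rho}) is ${}_{2}F_{1}(2L,1;2L;r)=1/(1-r)$. Since
$1-r(t)=(1+t)(x_{1}-x_{2})/(tx_{1}-x_{2})$,
\begin{equation}
\rho(t;L,2)=\frac{\Gamma(2L-1)}{\Gamma(L)\Gamma(L-1)}\,
\frac{(-x_{1}x_{2})^{L}\,(1+t)\,t^{L-2}}{|x_{1}-x_{2}|\,|tx_{1}-x_{2}|^{2L-1}}.
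\label{eq:complex}
\end{equation}

\section*{Numerical Check}

One exact example tests both the constant and the labelling. Take $\beta=L=2$,
$x_{1}=2$ and $x_{2}=-1$. Eq.~(\ref{eq:complex}) gives
\[
\rho(t;2,2)=\frac{8(1+t)}{3(1+2t)^{3}},\qquad
\Pr(t\le s)=1-\frac{2}{3(1+2s)}-\frac{1}{3(1+2s)^{2}}.
\]
The total mass is $1$, and $\Pr(t\le1)=20/27$. On the other hand, $t\le1$ says
that the trace $2a^{2}-b^{2}-c^{2}$ is non-negative, that is,
$u=(b^{2}+c^{2})/(a^{2}+b^{2}+c^{2})\le2/3$. As $a^{2}$ and $b^{2}+c^{2}$ are
independent $\chi_{4}^{2}$ variables, $u$ has density $6u(1-u)$, and indeed
$\int_{0}^{2/3}6u(1-u)\,du=20/27$. The opposite labelling would give $7/27$.

\section*{Future Work}

The argument is confined to two columns, where the trace and the determinant
fix the spectrum. The arrow matrix formula behind Eq.~(\ref{eq:factor}) holds
in every size, and one may ask whether quotients of its factors are again good
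coordinates when $W$ has three or more columns.

\end{document}
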